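# How Many Tiers Does a Multi-tiered Function Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-tiered function remembers the last few symbols on each of several tiers. We ask how few tiers such a function needs when its window may be made as wide as we like. For input-oriented functions, the answer is the chromatic number of a graph that can be read off the transducer. When this number is bounded, a smallest set of tiers is learnable in polynomial time and data. For output-oriented functions, the answer is uncomputable, even for the strongly target-specified functions of window size 2, whose canonical tiers are efficiently learnable. We determine exactly how well it can be approximated. One algorithm finds at most $t(t+1)/2$ tiers whenever $t$ suffice, and for no $t \geq 2$ can an always-halting algorithm improve this guarantee by even one tier. It follows that no learner finds a smallest set of output tiers from a computably bounded amount of data.

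**Keywords:** subregular functions; tiers; grammatical inference; graph colouring; undecidability

## 1. Introduction

Strictly local functions model phonological processes by consulting a bounded suffix of either the input or the output (Chandlee et al., 2014, 2015). Long-distance processes come within reach when the suffix is taken on a *tier*, a set of symbols outside of which everything is ignored (Heinz et al., 2011; Burness and McMullin, 2019). Languages with several such processes motivate the Input and Output Multi-Tiered Strictly Local (IMTSL and OMTSL) functions (Burness and McMullin, 2020). Burness and McMullin (2021a) single out the *strongly target-specified* functions, in which each input symbol consults just one tier. At window size 2, they show how to learn a suitable tier for every input symbol efficiently.

Their case for multiple tiers rests on Kikongo, which has both height harmony and nasal harmony. On a tier shared by vowels and nasals, symbols of either kind can crowd the other kind out of the window, however wide it is. This argument suggests that a function needs a certain number of tiers regardless of its window. We ask what that number is, and whether it can be computed or learned. To our knowledge, the question has not been considered before.

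The answer depends on orientation. For input-oriented functions, the crowding argument is the only obstacle to sharing a tier, and the number of tiers is a chromatic number (Theorem 12). For output-oriented functions, the number is uncomputable, already within the class that Burness and McMullin learn. It can nevertheless be approximated, and the best possible guarantee is exactly $t(t+1)/2$ tiers when $t$ suffice (Theorems 14 and 18). Burness and McMullin (2021a) conjecture that unrestricted tier sets resist efficient learning. If the goal is a smallest tier set and the window is not given, our results prove this for output tiers without any complexity assumption (Theorem 20).

Section 2 fixes notation, Section 3 defines tier numbers, and Section 4 reviews earlier work. Sections 5 and 6 treat the two orientations. Section 7 draws the consequences for learning, and Section 8 concludes.

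## 2. Preliminaries

Let $\Sigma$ and $\Delta$ be finite nonempty input and output alphabets, and let $\lambda$ be the empty string. We write $\mathtt{alph}(w)$ for the set of symbols in $w$, and $\mathtt{lcp}$ for the longest common prefix. The string $\mathtt{suff}^m(w)$ consists of the last $m$ symbols of $w$, or all of $w$ if it is shorter.

For a tier $T$, the string $\mathtt{erase}_T(w)$ is $w$ with all symbols outside $T$ deleted. Its length is $|w|_T$, and $\mathtt{suff}^m_T(w)$ abbreviates $\mathtt{suff}^m(\mathtt{erase}_T(w))$. For a set of tiers $\Theta$, we write

$$u \equiv^m_\Theta v \iff \mathtt{suff}^m_T(u)=\mathtt{suff}^m_T(v) \text{ for all } T\in\Theta .$$

When $m$ is understood, $T$ *separates* two strings if their $m$-suffixes on $T$ differ. A string $v$ *fills* $T$ if $|v|_T\ge m$, in which case $T$ separates no two strings ending in $v$.

All functions $f:\Sigma^*\to\Delta^*$ are total. The *prefix function* of $f$ is $f^p(w)=\mathtt{lcp}(f(w\Sigma^*))$, and the *tail function* of $w$ sends $z$ to $f^p(w)^{-1}f(wz)$. The *contribution* of $\sigma\in\Sigma$ after $w$ is $f^p(w)^{-1}f^p(w\sigma)$. The contribution of the word-end symbol $\ltimes$ is $f^p(w)^{-1}f(w)$.

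We assume throughout that $f$ is subsequential, meaning that it has finitely many tail functions. These are the states of its *canonical transducer* $\mathcal M$, which first writes $f^p(\lambda)$ and then writes each contribution in turn. It can be computed from any subsequential transducer for $f$ (Choffrut, 2003). We write $n$ for the number of states, $[w]$ for the state reached by $w$, and $q\cdot w$ for the state reached from $q$ by $w$. The size $|\mathcal M|$ counts states, transitions, output lengths and both alphabets. In particular, alphabet sizes are not treated as constants.

## 3. Tier Numbers

Informally, a set of tiers fits a function if the suffixes on those tiers determine the current state.

**Definition 1 Fitting.** *Let $k\ge2$. A set $\Theta$ of subsets of $\Sigma$ input-fits $f$ at window $k$ if, for all $u,v$,*

$$u\equiv^{k-1}_\Theta v\implies [u]=[v].$$

*A set $\Theta$ of subsets of $\Delta$ output-fits $f$ at window $k$ if, for all $u,v$,*

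$$f^p(u)\equiv^{k-1}_\Theta f^p(v)\implies [u]=[v].$$

*When no window is mentioned, we mean that $\Theta$ fits at some window.*

A function is IMTSL$_k$ or OMTSL$_k$ exactly when some set input-fits or output-fits it at window $k$. Fitting is preserved by adding tiers and by widening the window. To show that $\Theta$ output-fits, it is enough to show that the tier suffixes determine every contribution. Equal suffixes then remain equal after each further input symbol, so the tail functions agree.

**Definition 2 Tier number.** *The input tier number $\tau_{\rm in}(f)$ is the least size of a set that input-fits $f$. The output tier number $\tau_{\rm out}(f)$ is the least size of a set that output-fits $f$. Each is $\infty$ if there is no such set.*

**Definition 3 Strong target specification** (Burness and McMullin, 2021a). *An OMTSL$_k$ function is strongly target-specified if every $x\in\Sigma\cup\{\ltimes\}$ has a tier $T_x$ such that $\mathtt{suff}^{k-1}_{T_x}(f^p(w))$ determines the contribution of $x$ after $w$.*

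A union of tiers reveals how their symbols are interleaved. The next lemma says that unions of two tiers reveal everything that larger unions do. Let $\Theta^\cup$ be the closure of $\Theta$ under union, and let $\Theta^{(2)}=\{T\cup T'\mid T,T'\in\Theta\}$. If $|\Theta|=t$, then $|\Theta^{(2)}|\le t(t+1)/2$.

**Lemma 4 Pairwise unions.** *The relations $\equiv^m_{\Theta^{(2)}}$ and $\equiv^m_{\Theta^\cup}$ coincide.*

**Proof** Since $\Theta^{(2)}\subseteq\Theta^\cup$, it suffices to consider two strings separated by some $U\in\Theta^\cup$. Let $v$ be the longest common suffix of their projections onto $U$, so that $|v|<m$. One projection ends in $av$ for some symbol $a$. The other either ends in $bv$ with $b\ne a$, or equals $v$.

Among the members of $\Theta$ contained in $U$, choose $T\ni a$ and $T'\ni b$, taking $T'=T$ in the second case. Projecting onto $T\cup T'$ keeps this discrepancy within the last $m$ positions. ■

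Applying the lemma to the set of all singleton tiers shows that the tiers of size at most two fit every multi-tiered function. Finding *some* fitting set therefore takes no data at all. The difficulty lies in finding a small one.

## 4. Previous Results

The closest results are the tier learners of Burness and McMullin (2019, 2021a,b). These work at window size 2 and find the largest single tier that suffices for a function or for an input symbol. They do not minimize the number of tiers. For languages, Aksënova and Deshmukh (2018) study how multiple tiers may overlap, while McMullin et al. (2019) and Swanson (2025) learn multi-tiered grammars of window size 2.

Other work asks whether a given machine belongs to a class. Lambert and Rogers (2020) decide this for single-tier languages, Lambert and Heinz (2023) do so for input strictly local functions, and Lambert (2026) gives algebraic tests for multi-tiered language classes. We claim no novelty for recognizing the input-oriented class. In particular, the insertion step in Lemma 9 is the semigroup identity $xyx^\omega=yx^\omega$ (see Almeida, 1994). On the output side, Lambert and Heinz (2024) show that the single-tier class has no corresponding algebraic characterization.

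We will use two published hardness results. The first is stated with all strings reversed.

**Theorem 5 Infinite correspondence** (Ruohonen, 1985; see Finkel, 2012, Theorem 3.2). *Given morphisms $g,h:I^*\to B^*$ that send no symbol to $\lambda$, it is undecidable whether there is a left-infinite sequence $\cdots i_3i_2i_1$ over $I$ such that $\cdots g(i_2)g(i_1)=\cdots h(i_2)h(i_1)$.*

We call such a sequence a *solution*. Placing an index sequence and its image on two separate tapes is a classical device (Rabin and Scott, 1959), which Finkel (2012) applies to infinite strings. Our reduction uses tiers as the tapes. It must also force the choice of tiers and stay within Definition 3.

A *basis* for nonempty sets $S_1,\dots,S_r\subseteq X$ is a family of sets such that each $S_i$ is a union of some of its members. The least size of a basis equals the least number of bicliques covering the edges of the incidence graph of the $S_i$.

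**Theorem 6 Set basis** (Stockmeyer, 1975; Chandran et al., 2016). *Deciding whether there is a basis of size at most $b$ is NP-complete. Unless the Exponential Time Hypothesis fails, it cannot be done in time $2^{2^{o(b)}}$ times a polynomial in the input size.*

## 5. Input-oriented Functions

We first reduce fitting to a condition on minimal pairs. An *edit* is a pair $(\alpha,\beta)$ of the form $(a,\lambda)$, or of the form $(ab,ba)$ with $a\ne b$. A tier projects $\alpha$ and $\beta$ differently exactly when it contains $\mathtt{alph}(\alpha)$.

Given $\Theta$ and $m$, we say that $u\alpha v$ and $u\beta v$ differ by a *hidden edit* if $v$ fills every tier of $\Theta$ that contains $\mathtt{alph}(\alpha)$. Such strings are $\equiv^m_\Theta$-equivalent.

**Lemma 7 Hidden edits.** *If $w\equiv^m_\Theta w'$, then $w$ and $w'$ are connected by a sequence of hidden edits, each applied in either direction.*

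**Proof** Apply hidden deletions to both strings for as long as possible. Afterwards, the first occurrence of any symbol $a$ lies in the $m$-suffix of some tier, and hence so do all its occurrences. The number of $a$'s is thus the largest number found in any tier suffix, which is the same for both strings.

For every $a$ and $j$, match the $j$th last $a$ of $w$ with the $j$th last $a$ of $w'$. If $w\ne w'$, then $w=uabv$ for two adjacent occurrences that are matched in the opposite order. Necessarily $a\ne b$.

Suppose that some $T\in\Theta$ contains $a$ and $b$ and is not filled by $v$. Then this occurrence of $b$ lies in the common $m$-suffix on $T$, so equally many $a$'s follow it in $w$ and in $w'$. This contradicts the reversed order. Swapping the two occurrences is therefore a hidden edit. It reduces the number of inversions in the matching, so repeating the step leads to $w'$. ■

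The *pair graph* of $\mathcal M$ has the ordered pairs of distinct states as its vertices. It has an edge labelled $\sigma$ from $(p,q)$ to $(p\cdot\sigma,q\cdot\sigma)$ whenever the latter states are distinct. Let $\mathtt{loop}(p,q)$ be the set of labels of the edges inside the strongly connected component of $(p,q)$. Some string $z$ with $\mathtt{alph}(z)=\mathtt{loop}(p,q)$ leads from $(p,q)$ back to itself.

**Definition 8 Demand.** *Whenever $(\alpha,\beta)$ is an edit and $[u\alpha v]\ne[u\beta v]$, the pair*

$$(E,V)=\big(\mathtt{alph}(\alpha),\ \mathtt{loop}([u\alpha v],[u\beta v])\big)$$

*is a demand of $f$. A tier $T$ meets it if $E\subseteq T$ and $T\cap V=\emptyset$. It is maximal if there is no demand $(E,V')$ with $V'\supsetneq V$.*

In words, a demand records that a contrast involving $E$ must be remembered across any amount of material from $V$. There are at most $|\Sigma|^2n^2$ demands. They can be listed in polynomial time by searching the pair graph from the pairs $(q\cdot\alpha,q\cdot\beta)$. We will twice use the following observation.

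> $(*)$ If $[u\alpha vz^N]\ne[u\beta vz^N]$ for all $N\ge 0$, then there is a demand $(\mathtt{alph}(\alpha),V)$ with $V\supseteq\mathtt{alph}(z)$.

This holds because two of these pairs of states coincide, so a positive power of $z$ leads from that pair back to itself.

**Lemma 9 Demand criterion.** *Suppose that $\tau_{\rm in}(f)<\infty$. Then $\Theta$ input-fits $f$ if and only if every demand is met by a tier in $\Theta$. In that case $\Theta$ fits at window $n^2+1$, and if $f$ is IMTSL$_2$, it fits at window 2.*

**Proof** Let $\Theta$ fit at window $m+1$, and let the demand $(E,V)$ arise from $u\alpha v$ and $u\beta v$. Choose $z$ with $\mathtt{alph}(z)=V$ that fixes both states. Some $T\in\Theta$ separates $u\alpha vz^m$ from $u\beta vz^m$. This tier must contain $E$. It must also avoid $V$, since otherwise $z^m$ fills it.

Conversely, suppose that every demand is met, and let $f$ be IMTSL$_{\ell+1}$.

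*Claim.* If $[u\alpha v]\neq[u\beta v]$ and every symbol of a set $W$ occurs at least $\ell$ times in $v$, then some $T\in\Theta$ contains $\mathtt{alph}(\alpha)$ and avoids $W$.

To prove the claim, take $z$ with $\mathtt{alph}(z)=W$. Inserting $z^N$ just before $v$ changes the $\ell$-suffix on no tier whatsoever: tiers that intersect $W$ are filled by $v$, and the others ignore $z$. The insertion therefore does not change the state reached. It follows that $[u\alpha z^N]\ne[u\beta z^N]$ for all $N$. A tier meeting the demand supplied by $(*)$ proves the claim.

Now take any $u,\alpha,\beta,v$ with $[u\alpha v]\ne[u\beta v]$, and follow $v$ through the pair graph from $([u\alpha],[u\beta])$. Let $W$ be the set of labels of those edges of the path that lie inside a component. The path changes component fewer than $n^2$ times, so fewer than $n^2$ positions of $v$ carry a symbol outside $W$.

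By inserting cycles, we obtain a path with the same endpoints on which each symbol of $W$ occurs at least $\ell$ times. The claim then gives a tier $T\in\Theta$ that contains $\mathtt{alph}(\alpha)$ and avoids $W$. For this tier, $|v|_T<n^2$. Hence, for $m=n^2$, no hidden edit changes the state, and Lemma 7 shows that $\Theta$ fits at window $n^2+1$.

If $\ell=1$, apply the claim directly with $W=\mathtt{alph}(v)$. This gives $|v|_T=0$, so the same conclusion holds with $m=1$. ■

Only the maximal demands need to be checked. When few tiers suffice, these involve few sets $V$.

**Lemma 10 Maximal demands.** *If $\Theta$ input-fits $f$ and $(E,V)$ is a maximal demand, then $\Sigma\setminus V$ is a union of tiers in $\Theta$.*

**Proof** Let $m,u,\alpha,\beta,v,z$ be as in the first paragraph of the previous proof. Put

$$V'=\Sigma\setminus\bigcup\{T\in\Theta\mid T\cap V=\emptyset\},$$

so that $V'\supseteq V$, and take $y$ with $\mathtt{alph}(y)=V'$. Every tier of $\Theta$ is either filled by $z^m$ or disjoint from $V'$. Hence $xy^Nz^m\equiv^m_\Theta xz^m$ for all $x$ and $N$.

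Taking $x=u\alpha v$ and $x=u\beta v$ shows that $[u\alpha vy^N]\ne[u\beta vy^N]$ for all $N$. By $(*)$ and maximality, $V=V'$. ■

For a lower bound on running time, we use a process in which each trigger has its own set of blockers.

**Lemma 11 Triggers and blockers.** *From nonempty sets $S_1,\dots,S_r\subseteq X$ whose smallest basis has size $b$, one can construct in polynomial time the canonical transducer of an IMTSL$_2$ function $f$ with $\tau_{\rm in}(f)=b+1$.*

**Proof** Let $R=\{1,\dots,r\}$ be a set of triggers disjoint from $X$, and let $\Sigma=R\cup X$. The output $f(w)$ is a single symbol. It is $0$ if $w$ has no trigger. If the last trigger is $i$, it is $i^-$ when a symbol of $S_i$ occurs after that trigger, and $i^+$ otherwise.

Here $f^p$ is constantly $\lambda$, and $f(w\sigma)$ is determined by $f(w)$ and $\sigma$. The states of $\mathcal M$ thus correspond to the $2r+1$ values of $f$.

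Given a basis, use the tier $R$ and a tier $R\cup Y$ for each member $Y$. The tier $R$ shows the last trigger $i$. That trigger has been blocked exactly when, for some member $Y\subseteq S_i$, the tier $R\cup Y$ ends in a symbol of $Y$. These tiers therefore fit at window 2.

Conversely, let $\Theta$ fit at window $m+1$. For $a\in S_i$ and $\mathtt{alph}(z)=X\setminus S_i$, some tier $T$ separates $iaz^m$ from $aiz^m$. It satisfies $a\in T\cap X\subseteq S_i$. The nonempty sets $T\cap X$ with $T\in\Theta$ thus form a basis. Finally, for $\mathtt{alph}(z)=X$, a tier separating $1z^m$ from $z^m$ must avoid $X$. So $|\Theta|\ge b+1$. ■

The *conflict graph* of $f$ has the demands as its vertices. Distinct demands $(E,V)$ and $(E',V')$ are adjacent if $E\cap V'\ne\emptyset$ or $E'\cap V\ne\emptyset$.

**Theorem 12** *Suppose that $t=\tau_{\rm in}(f)$ is finite.*

1. *The number $t$ is the chromatic number of the conflict graph of $f$.*
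2. *A smallest input-fitting set can be computed from $\mathcal M$ in time $2^{t2^t}\cdot\mathrm{poly}(|\mathcal M|)$.*
3. *Even for IMTSL$_2$ functions, computing $t$ is NP-hard, and it cannot be done in time $2^{2^{o(t)}}\cdot\mathrm{poly}(|\mathcal M|)$ unless the Exponential Time Hypothesis fails.*

**Proof** By Lemma 9, every demand is met by some tier, so $E\cap V=\emptyset$ for every demand. The demands met by any one tier form an independent set. Conversely, all demands in an independent set are met by the union of their sets $E$. Part 1 now follows from Lemma 9.

For part 2, let $\mathcal V$ be the family of sets $V$ that occur in maximal demands. By Lemma 10, $|\mathcal V|\le2^t$. Any tier $T$ can be enlarged to $\Sigma\setminus\bigcup\{V\in\mathcal V\mid V\cap T=\emptyset\}$, which still meets every maximal demand that $T$ meets. We therefore need only consider complements of unions of members of $\mathcal V$, and there are at most $2^{2^t}$ of these. Try sets of such tiers in order of increasing size, until one meets all maximal demands.

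Part 3 follows from Theorem 6 and Lemma 11. ■

The search in part 2 parallels the standard parameterized algorithm for biclique cover (Fleischner et al., 2009).

As an illustration, take a simplified Kikongo over $\{i,e,d,n\}$, in which /i/ lowers after any earlier /e/ and /d/ nasalizes after any earlier /n/. The maximal demands are $(\{e\},\{i,d,n\})$ and $(\{n\},\{i,e,d\})$. They are adjacent, so exactly two tiers are needed.

## 6. Output-oriented Functions

The method of Section 5 fails for output tiers, because editing a possible output need not give another possible output. We work instead with a graph that generates the outputs.

Replace each transition of $\mathcal M$ by a path that spells its output one symbol at a time, using a $\lambda$-edge for an empty output. Add a path spelling $f^p(\lambda)$ from a new start vertex to $[\lambda]$. Let $d$ be the number of vertices in the resulting graph. The paths from the start to a state $q$ spell exactly the strings $f^p(w)$ with $[w]=q$.

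Call vertices $p$ and $q$ *$(\Theta,m)$-confusable* if there are paths from the start to $p$ and to $q$ whose labels are $\equiv^m_\Theta$-equivalent. Then $\Theta$ output-fits at window $m+1$ exactly when no two distinct states of $\mathcal M$ are $(\Theta,m)$-confusable.

When $\Theta$ is closed under union, its largest tier keeps the two paths in step, which lets us pump them together.

**Lemma 13 Union-closed tier sets.** *Let $\Theta$ be closed under union, with $|\bigcup\Theta|\le r$. If $p$ and $q$ are $(\Theta,rd^2)$-confusable, then they are $(\Theta,m)$-confusable for every $m$.*

**Proof** We use induction on $r$. Put $U=\bigcup\Theta$. The statement is trivial if $U=\emptyset$, so assume that $U\neq\emptyset$. Then $U\in\Theta$ and $r\ge1$. Let $y$ and $y'$ label the two given paths.

If $|y|_U<d^2$, then $y$ and $y'$ have identical projections onto $U$, and hence onto every tier. The same paths then work for all $m$.

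Otherwise, the two projections onto $U$ end in the same $d^2$ symbols. Cut each path just before each of these symbols, and also at its end. This gives $d^2+1$ pairs of vertices, so some pair $(p',q')$ occurs twice. We obtain factorizations $y=xzv$ and $y'=x'z'v'$, where $x,x'$ lead to $p',q'$ and $z,z'$ label cycles at those vertices. Moreover,

$$\mathtt{erase}_U(z)=\mathtt{erase}_U(z')\ne\lambda,\qquad \mathtt{erase}_U(v)=\mathtt{erase}_U(v'),\qquad |v|_U\le d^2 .$$

Let $\Theta'=\{T\in\Theta\mid |z|_T=0\}$. This set is closed under union, and its union is a proper subset of $U$. On each of its tiers, $zv$ and $z'v'$ have the same projection, of length at most $d^2$. Removing that projection gives $x\equiv^{(r-1)d^2}_{\Theta'}x'$.

By induction, for every $m$ there are paths to $p'$ and $q'$ with labels $x_m\equiv^m_{\Theta'}x'_m$. The strings $x_mz^mv$ and $x'_m(z')^mv'$ then label paths to $p$ and $q$. Their $m$-suffixes agree on the tiers of $\Theta'$. On every other tier of $\Theta$, the strings $z^mv$ and $(z')^mv'$ have the same projection, of length at least $m$, so the $m$-suffixes agree there too. ■

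**Theorem 14** *There is an algorithm that decides from $\mathcal M$ whether $t=\tau_{\rm out}(f)$ is finite. If it is, the algorithm returns at most $t(t+1)/2$ tiers that output-fit $f$ at window $k_0=|\Delta|d^2+1$.*

**Proof** Whether a given set fits at a given window is decidable, by exploring the finitely many reachable combinations of a state and a tuple of tier suffixes.

Go through all sets $\Theta$ of output tiers in order of increasing size. Return the first $\Theta^{(2)}$ that fits at window $k_0$, and report $\infty$ if there is none.

Any set returned does fit. Conversely, if $\Theta$ fits at some window, then so does $\Theta^\cup$. By Lemma 13, $\Theta^\cup$ fits at window $k_0$, and by Lemma 4 so does $\Theta^{(2)}$. The search therefore stops at some $\Theta$ of size at most $t$. ■

In particular, it is decidable whether one output tier suffices. We now show that the guarantee is the best possible for every larger $t$.

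The idea is to store one bit in the way that two disjoint tiers are interleaved. Their union displays the bit at window 2. The two tiers alone can recover it only if a given correspondence instance has no solution.

Fix $t\ge2$ and an instance $P=(g,h)$ as in Theorem 5. For each pair $e=\{j,j'\}$ with $1\le j<j'\le t$, take fresh disjoint copies $I_e$ and $B_e$ of $I$ and $B$. We also write $g$ and $h$ for the copied morphisms from $I_e^*$ to $B_e^*$. With fresh markers $a_1,\dots,a_t$, put

$$A_j=\{a_j\}\cup\bigcup_{\min e=j}I_e\cup\bigcup_{\max e=j}B_e,\qquad A_e=A_j\cup A_{j'}.$$

The sets $A_1,\dots,A_t$ are disjoint, and we let $\Delta$ be their union. Fix a string $Z_j$ that has $\mathtt{alph}(Z_j)=A_j$ and ends in $a_j$.

**Definition 15 The function $f_P$.** *The input symbols are $F_j$ for each $j$, together with $G_i$ and $H_i$ for each $e$ and each $i\in I_e$. The output starts empty, and nothing is added at the word end. Each input symbol appends a string as follows.*

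| Input | Tier consulted | String appended |
|---|---|---|
| $F_j$ | $A_j$ | $Z_j$ if the tier is empty so far; otherwise $Z_jZ_j$ |
| $G_i$, for $i\in I_e$ | $A_e$ | $g(i)\,i$ if the tier is empty so far or ends in $I_e$; otherwise $\lambda$ |
| $H_i$, for $i\in I_e$ | $A_e$ | $i\,h(i)$ if the tier is empty so far or ends in $B_e$; otherwise $\lambda$ |

Since $f_P(w)$ is a prefix of every $f_P(wz)$, we have $f_P^p=f_P$, and the table lists the contributions. The $t+\binom t2=t(t+1)/2$ tiers $A_j$ and $A_e$ thus fit at window 2, and $f_P$ is a strongly target-specified OMTSL$_2$ function. Its canonical transducer is computable from $P$.

For $u=i_N\cdots i_1\in I_e^+$, define

$$\gamma(u)=g(i_N)\,i_N\cdots g(i_1)\,i_1,\qquad \eta(u)=i_N\,h(i_N)\cdots i_1\,h(i_1).$$

These are the outputs for $G_{i_N}\cdots G_{i_1}$ and $H_{i_N}\cdots H_{i_1}$. On $A_j$, both project to $u$. On $A_{j'}$, they project to $g(u)$ and $h(u)$ respectively.

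The *support* of a tier $T$ is the set of indices $j$ such that $T\cap A_j\ne\emptyset$.

**Lemma 16 Forced tiers.** *If $\Theta$ output-fits $f_P$, then every singleton $\{j\}$ is the support of a tier in $\Theta$. If $P$ has a solution, then so is every pair $e$.*

**Proof** Let $\Theta$ fit at window $m+1$. For $J\subseteq\{1,\dots,t\}$, let $c_J$ be the concatenation of the strings $F_j^m$ for $j\notin J$, and put $y_J=f_P(c_J)$. Reading $c_J$ appends $y_J$ to any output that uses only symbols of $\bigcup_{j\in J}A_j$. The string $y_J$ contains none of those symbols, and it fills every tier whose support is not contained in $J$.

Take $J=\{j\}$. The inputs $c_J$ and $F_jc_J$ have outputs $y_J$ and $Z_jy_J$, and the contribution of $F_j$ differs after them. Some tier of $\Theta$ therefore separates these outputs. Its support is nonempty and contained in $\{j\}$.

Now take $J=e=\{j,j'\}$ with $j<j'$. Let $u_N\in I_e^+$ consist of the last $N$ symbols of a solution. Both $\gamma(u_N)y_e$ and $\eta(u_N)y_e$ are outputs of $f_P$. For $i\in I_e$, the symbol $G_i$ contributes a nonempty string after the first and $\lambda$ after the second. So for every $N\geq 1$, some tier of $\Theta$ separates these two outputs, and its support is contained in $e$.

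A tier $T\subseteq A_j$ cannot separate them, since both project to $\mathtt{erase}_T(u_N)$.

Consider a tier $T\subseteq A_{j'}$. The strings $g(u_N)$ and $h(u_N)$ are suffixes of the same left-infinite string, and each has length at least $N$. For large $N$, both include the last $m$ occurrences of $T$-symbols in that string, or all such occurrences if there are fewer than $m$. So $T$ does not separate the outputs either.

Choose $N$ large enough for all such tiers at once. The separating tier must then have support $e$. ■

**Lemma 17 Dispensable tiers.** *If $P$ has no solution, then $\{A_1,\dots,A_t\}$ output-fits $f_P$.*

**Proof** Call $u\in I^*$ *matched* if one of $g(u)$ and $h(u)$ is a suffix of the other. Every suffix of a matched string is matched. If there were infinitely many matched strings, König's lemma would give a left-infinite sequence all of whose finite suffixes are matched. Since no symbol has an empty image, this sequence would be a solution.

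There is therefore an $L\ge1$ such that no string of length at least $L$ is matched. Also, $g(u)\ne h(u)$ for every nonempty $u$, since otherwise all powers of $u$ would be matched. Let $m$ be $L$ times the greatest length of any $g(i)$ or $h(i)$.

We show that the $m$-suffixes of an output $y$ on $A_1,\dots,A_t$ determine all contributions. This is clear for $\ltimes$ and for each $F_j$. Fix $e=\{j,j'\}$ with $j<j'$. Call the inputs $G_i$ and $H_i$ with $i\in I_e$ the *$e$-inputs*. Call the symbols of $A_e\setminus(I_e\cup B_e)$ *foreign*.

Whenever an input other than an $e$-input writes on $A_j$ or on $A_{j'}$, the last symbol it writes on that tier is foreign. Once this has happened, $A_e$ always ends in a foreign symbol, and every $e$-input contributes $\lambda$. The tier $A_j$ or $A_{j'}$ that was written on also ends in a foreign symbol from then on. Before it has happened, $y$ contains no foreign symbol. The last symbols on $A_j$ and $A_{j'}$ thus reveal whether it has happened.

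If it has not, then $\mathtt{erase}_{A_e}(y)$ has one of the forms $\lambda$, $\gamma(u)$ or $\eta(u')$, with $u,u'\in I_e^+$. The form determines the contributions of the $e$-inputs. The first form is recognized by $A_j$ being empty. The other two could be confused only if, for some $u$ and $u'$,

$$\mathtt{suff}^m(u)=\mathtt{suff}^m(u')\quad\text{and}\quad \mathtt{suff}^m(g(u))=\mathtt{suff}^m(h(u')).$$

If $|u|<L$, then $u=u'$ and $|g(u)|<m$. This gives $g(u)=h(u)$, which we have excluded.

If $|u|\ge L$, then $u$ and $u'$ share a suffix $s$ of length $L$. The strings $g(s)$ and $h(s)$ have length at most $m$, so both are suffixes of $\mathtt{suff}^m(g(u))$. Then $s$ is matched, which we have also excluded. ■

**Theorem 18** *Fix $t\ge2$, and consider the strongly target-specified OMTSL$_2$ functions that are output-fitted by at most $t(t+1)/2$ tiers at window 2.*

1. *Given the canonical transducer of such a function $f$, it is undecidable whether $\tau_{\rm out}(f)=t$ or $\tau_{\rm out}(f)=t(t+1)/2$, even under the promise that one of these holds.*
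2. *Among such functions with $\tau_{\rm out}(f)=t$, no computable function of $|\mathcal M|$ bounds the least window at which fewer than $t(t+1)/2$ tiers fit.*

**Proof** By Lemmas 16 and 17, $\tau_{\rm out}(f_P)$ equals $t(t+1)/2$ if $P$ has a solution and equals $t$ otherwise. Part 1 follows from Theorem 5.

If the bound in part 2 existed, we could test every set of fewer than $t(t+1)/2$ tiers at the window it supplies for $f_P$. Some test would succeed exactly when $P$ has no solution, again contradicting Theorem 5. ■

Part 2 is a non-recursive trade-off of the kind introduced by Meyer and Fischer (1971). It has no input-oriented counterpart, since by Lemma 9 widening the window of an IMTSL$_2$ function never saves a tier.

## 7. Learning Few Tiers

A *sample* of $f$ is a finite set of pairs $(w,f(w))$, and its size is its total length. A *learner* is an algorithm that is given the alphabets and a sample, and that halts on every sample. Following de la Higuera (1997), a sample is *characteristic* if the learner answers correctly on every sample of $f$ containing it. A learner has *polynomial data*, or *computably bounded data*, if every target has a characteristic sample whose size is bounded by a fixed polynomial, or a fixed computable function, of $|\mathcal M|$.

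Our algorithms start from $\mathcal M$, so a learner must first recover it. The method is essentially that of Oncina et al. (1993). We include a proof to make the data bound explicit.

**Lemma 19 Recovering the transducer.** *The canonical transducer of a total subsequential function is learnable in polynomial time and data.*

**Proof** Write $f_q$ for the tail function of the state $q$. Its values have no nonempty common prefix, so there is a string $z_q$ with $\mathtt{lcp}\{f_q(\lambda),f_q(z_q)\}=\lambda$. Along a shortest such string, only the last transition can write anything, and no state repeats before that transition. Hence we may take $|z_q|\le n$.

Let $p\ne q$. By the usual partition refinement bound, there is a string $x$ with $|x|<n$ along which the outputs from $p$ and $q$ agree, and after which some contribution differs. If it is the contribution of $\ltimes$, then $f_p(x)\ne f_q(x)$. If it is the contribution of $\sigma\in\Sigma$, consider the three strings

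$$x\sigma,\qquad x\sigma z_{p\cdot x\sigma},\qquad x\sigma z_{q\cdot x\sigma}.$$

The longest common prefix of their values under $f_p$ is the output along $x\sigma$ from $p$, and likewise for $q$. So $f_p$ and $f_q$ differ on one of them.

Let $D$ contain $\lambda$, every $z_q$, and one such distinguishing string for each pair of states. Let $w_q$ be the length-lexicographically first string that reaches $q$, and let $K$ contain all the strings $w_q$ and $w_q\sigma$. The sample $S_0$ whose inputs are $K\cdot D$ has polynomial size.

Given a sample $S$, let $\varphi(w)$ be the longest common prefix of those outputs whose inputs begin with $w$. The *observed tails* of $w$ are the pairs $(z,\varphi(w)^{-1}y)$ with $(wz,y)\in S$. If $S\supseteq S_0$, then $\varphi=f^p$ on $K$. Two strings in $K$ then reach the same state exactly when their observed tails agree wherever both are defined.

The learner searches breadth-first, with $\lambda$ as its first representative and with symbols taken in alphabetical order. It compares each extension $w\sigma$ of a representative with the representatives found so far, and makes it a new representative if none agrees. It stops with a default answer if a string it examines is not an input in $S$, so it always runs in polynomial time.

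When $S\supseteq S_0$, induction shows that the learner examines only strings in $K$ and that its representatives are exactly the $w_q$. The outputs of $\mathcal M$ are then read off from $\varphi$ and $S$. ■

**Theorem 20**

1. *For each fixed $t$, a smallest input-fitting set is learnable in polynomial time and data for all functions with $\tau_{\rm in}(f)\le t$.*
2. *There is a learner with polynomial data that, for every $f$ with $t=\tau_{\rm out}(f)$ finite, finds an output-fitting set of at most $t(t+1)/2$ tiers.*
3. *Fix $t\ge2$, and consider the functions described in Theorem 18. No learner with computably bounded data finds an output-fitting set for all of them while using fewer than $t(t+1)/2$ tiers whenever $\tau_{\rm out}(f)=t$.*

**Proof** For part 1, combine Lemma 19 with Theorem 12. To keep the time polynomial on all samples, abandon the search if $|\mathcal V|>2^t$ or if $t$ tiers prove insufficient. For part 2, combine Lemma 19 with Theorem 14.

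Suppose that a learner as in part 3 exists, with computable data bound $b$. Given $P$, compute the canonical transducer $\mathcal M$ of $f_P$. Run the learner on all pairs $(w,f_P(w))$ with $|w|\le b(|\mathcal M|)$. This sample contains a characteristic one. By Lemmas 16 and 17, the learner returns fewer than $t(t+1)/2$ tiers exactly when $P$ has no solution. This contradicts Theorem 5. ■

## 8. Discussion and Conclusion

When the task is to find one tier per target at window size 2, input and output orientation behave alike (Burness and McMullin, 2021a). They diverge once we ask for as few tiers as possible. Input tiers can be minimized by colouring a graph of contrasts. Output tiers cannot be minimized by any algorithm, even for strongly target-specified functions that use three tiers at window size 2. The reason is that a function controls which outputs occur, so a long stretch of two tiers may reveal how they were interleaved.

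The freedom to widen the window is essential to this result, since at a fixed window the least number of tiers can be found by exhaustive search. The bound on data is essential too. A learner that recovers $\mathcal M$ and minimizes at a window equal to the sample size eventually finds a smallest set, because there are only finitely many sets of tiers. Theorem 20 shows that the amount of data this takes has no computable bound.

The functions $f_P$ delete symbols and write several symbols at a time, which harmony processes typically do not. We leave open whether the output tier number is computable when every input symbol contributes exactly one output symbol. We have also not determined the time needed to attain the guarantee of Theorem 14.
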